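# NP-Hardness of distinguishing unichain MDPs from MDPs with almost linearly many ergodic classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Deciding whether some policy in an MDP has two ergodic classes is known to be NP-complete. We show that, for every fixed $\varepsilon>0$, it is NP-hard to distinguish a unichain MDP with $N$ states from one in which some policy has at least $N^{1-\varepsilon}$ ergodic classes. This holds for communicating MDPs with two actions and transition probabilities in $\{0,1/2,1\}$. For fixed $k$ and a larger constant number of actions, we also show that it is NP-hard to distinguish an MDP in which some policy has $k$ ergodic classes from one in which every policy makes the state nearly uniform after two steps. Unless P = NP, the first result fails with $N/\log N$ classes, and the second fails with one step.

*Keywords:* Markov decision processes; Average cost; Unichain condition; Hardness of approximation

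## 1. Introduction

Consider a Markov decision process (MDP) with $N$ states, $M$ actions, rational transition probabilities $p_{ij}(u)$, and costs $c_i(u)$. Unless stated otherwise, a policy $\mu$ is a map from states to actions. It induces a Markov chain $\{X_t\}$, whose expected cost over $T$ stages is

$$J_T^\mu(i)=\mathbf E\Big[\sum_{t=0}^{T-1}c_{X_t}(\mu(X_t))\ \Big|\ X_0=i\Big].$$

The MDP is *unichain* if each of these chains has exactly one ergodic class. In that case the long-run average cost of a policy does not depend on where the chain starts [12]. To quantify the influence of the starting state, let

$$\Delta(\mu)=\sup\,\big|J_T^\mu(i)-J_T^\mu(j)\big|,$$

where the supremum is over all horizons $T$, states $i,j$, and costs with values in $[0,1]$. If $\mu$ has two ergodic classes, then $\Delta(\mu)=\infty$, as is seen by charging a unit cost on one of them.

Answering a question of Kallenberg [9], Tsitsiklis [14] proved that deciding whether an MDP fails to be unichain is NP-complete. The problem is polynomial for deterministic MDPs [11], and when some state is recurrent under all policies or absorbing under some action [6]. The related problem of finding two disjoint quorums in a federated agreement system is also NP-complete [10].

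The reduction in [14] separates one ergodic class from two. It leaves open whether gross violations of the unichain condition can be detected, and whether the condition can be certified when it holds by a wide margin. We show that both tasks are hard. Theorem 1 replaces two classes by $N^{1-\varepsilon}$, for any fixed $\varepsilon>0$, even when the unichain instances are promised to satisfy $\Delta(\mu)\le N^\varepsilon$ for all $\mu$. Theorem 5 separates any fixed number of classes from mixing in two steps under all policies. We are not aware of earlier gap results for this problem.

## 2. NP-Hardness with many ergodic classes

An MDP is *communicating* if every state is accessible from every other one under suitable actions. We say that it is *NP-hard to distinguish* (a) from (b) if a polynomial-time algorithm maps satisfiable instances of 3SAT to MDPs with property (a), and unsatisfiable ones to MDPs with property (b).

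**Theorem 1.** *Fix $\varepsilon\in(0,1)$. For communicating MDPs with two actions and transition probabilities in $\{0,1/2,1\}$, it is NP-hard to distinguish the following cases:*

*(a) some policy has at least $N^{1-\varepsilon}$ ergodic classes;*

*(b) every policy $\mu$ has a single ergodic class and satisfies $\Delta(\mu)\le N^{\varepsilon}$.*

The MDP will store a register and repeatedly perturb it. If the formula is satisfiable, the controller can confine the perturbations to a small set, and so can undo them. Otherwise the perturbations are so widely spread that the register forgets its initial value.

The proof is self-contained and does not use the PCP theorem. Lemma 2 is the folded Reed–Solomon argument of [7,8], and Lemma 3 uses a small-bias distribution of the type introduced in [1]. The idea of using dispersers to create polynomial gaps goes back to Umans [15], among others.

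### 2.1. Two algebraic lemmas

We start from a 3SAT formula with three distinct variables in each clause. By adding variables and repeating clauses, we may assume that there are $n$ variables and $n$ clauses, where $n$ is a power of two. Let $m\ge16$ be a power of two, to be chosen later as a function of $\varepsilon$. Set

$$q=(2mn)^m,\qquad V=\mathbb F_q^m,\qquad K=\mathbb F_{q^{4m+1}},$$

and let $\gamma$ generate the multiplicative group of $\mathbb F_q$. The fields have characteristic two. For fixed $m$ they have polynomial size, so they can be constructed by exhaustive search. All constants implicit in $O(\cdot)$ are absolute.

We identify an assignment $a\in\mathbb F_2^n$ with the polynomial $a(Z)=\sum_{i=0}^{n-1}a_iZ^i$. A *test* $\tau$ is either an element $s\in\mathbb F_q$ or a clause $C$. Its value $h_\tau(a)\in V$ is

$$h_s(a)=\big(a(s),a(\gamma s),\dots,a(\gamma^{m-1}s)\big),\qquad h_C(a)=(a_{i_1},a_{i_2},a_{i_3},0,\dots,0),$$

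where $i_1,i_2,i_3$ index the variables of $C$. Each $h_\tau$ is additive, and so is $a\mapsto a(\xi)$ for each $\xi\in K$.

**Lemma 2.** *Let $H\subset V$ with $|H|<q^{m-1}$. Then fewer than $q^m$ assignments $a$ satisfy $h_s(a)\in H$ for at least $q/2$ elements $s\in\mathbb F_q$.*

**Proof.** Let $d=q/(2mn)$, so that $d^m=q^{m-1}>|H|$. By counting coefficients, there is a nonzero polynomial $G$ over $\mathbb F_q$ in $m$ variables, of degree less than $d$ in each, that vanishes on $H$. For an assignment $a$ as in the statement, the polynomial

$$G\big(a(Z),a(\gamma Z),\dots,a(\gamma^{m-1}Z)\big)$$

has degree less than $mdn=q/2$ and at least $q/2$ roots. Hence it is zero.

Take $\zeta$ in the algebraic closure with $\zeta^{q-1}=\gamma$. Then $\zeta^{q^k}=\gamma^k\zeta$ for all $k$. Thus $\zeta$ has degree $q-1\ge n$ over $\mathbb F_q$, and distinct assignments take distinct values at $\zeta$. Moreover $a(\gamma^k\zeta)=a(\zeta)^{q^k}$, so $a(\zeta)$ is a root of $G(y,y^q,\dots,y^{q^{m-1}})$. Since $d\le q$, this univariate polynomial is nonzero and has degree less than $q^m$. □

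Let $D$ be the random vector $\alpha\,(1,\beta,\dots,\beta^{m-1})\in V$, with $\alpha,\beta$ independent and uniform on $\mathbb F_q$.

**Lemma 3.** *Let $Y\subset V$ with $|Y|\ge|V|/3$. Then fewer than $q^{m-1}$ vectors $w\in V$ satisfy $\mathbf P(w+D\in Y)<1/6$.*

**Proof.** Fix a nontrivial additive character $\psi$ of $\mathbb F_q$. For nonzero $u=(u_0,\dots,u_{m-1})\in V$, averaging over $\alpha$ gives

$$\mathbf E\,\psi(u\cdot D)=\mathbf P\Big(\sum_k u_k\beta^k=0\Big)\le m/q.$$

Let $g(w)=\mathbf P(w+D\in Y)$, with $w$ uniform on $V$. The mean of $g$ is at least $1/3$. By Parseval's identity, its variance is at most $(m/q)^2\operatorname{Var}(\mathbf 1_Y)\le m^2/(4q^2)$. By Chebyshev's inequality, the fraction of $w$ with $g(w)<1/6$ is at most $9m^2/q^2<1/q$. □

### 2.2. The testing module

A *module* is an acyclic system of states with one *entry* and with terminal states, called *exits*, indexed by $V$. Each nonterminal state has a list of successors and is of one of two kinds. At a *choice state*, the controller selects the successor. At a *chance state*, the successor is drawn uniformly from the list, which may have repetitions and whose length is a power of two. A policy fixes the selections and so determines the distribution of the exit.

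Any list can be replaced by a binary tree of choices or of fair coin tosses. This does not change the achievable exit distributions.

**Lemma 4.** *For fixed $m$, one can construct in polynomial time a module with $q^{O(m)}$ states and lists of length at most two, with the following properties.*

*(a) If the formula is satisfiable, there are a policy and a set $W\subset V$, with $0\in W$ and $|W|\le q^4$, such that the exit always lies in $W$.*

*(b) If the formula is unsatisfiable, then for every policy and every $Y\subset V$ with $|Y|\ge|V|/3$, the exit lies in $Y$ with probability at least $\delta=1/(12n^5)$.*

**Proof.** A *block* is one of the $2n-1$ intervals obtained from $I_*=\{0,\dots,n-1\}$ by repeated halving. A *claim* is a tuple $(I,\xi,v,\tau,w)$, where $I$ is a block, $\xi,v\in K$, $\tau$ is a test, and $w\in V$. An assignment $a$ *explains* the claim if

$$a\text{ is supported in }I,\qquad a(\xi)=v,\qquad h_\tau(a)=w.$$

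The value $v$ serves as a fingerprint of $a$.

The module has two states, Open and Audit, for each claim, and a state $\mathrm{Ask}(I,\xi,v,s)$ for each $I,\xi,v$ and $s\in\mathbb F_q$. When a rule below has several steps, intermediate states record the outcomes of the earlier steps of that rule. All draws are uniform.

1. From the entry, $\xi\in K$ is drawn and the controller selects $v\in K$. Then a clause $C$ is drawn, and the controller selects one of the seven values $w$ of $h_C$ that satisfy $C$. The next state is $\mathrm{Open}(I_*,\xi,v,C,w)$.
2. At $\mathrm{Open}(I,\xi,v,\tau,w)$, where $I$ has halves $I'$ and $I''$, the controller selects decompositions $v=v'+v''$ and $w=w'+w''$. A fair coin then leads to $\mathrm{Audit}(I',\xi,v',\tau,w')$ or to $\mathrm{Audit}(I'',\xi,v'',\tau,w'')$.
3. At $\mathrm{Open}(I,\xi,v,\tau,w)$ with $|I|=1$, the exit is $0$ if one of the two assignments supported in $I$ explains the claim. Otherwise the exit is drawn from $V$.
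4. At $\mathrm{Audit}(I,\xi,v,\tau,w)$, with probability $1/2$ the next state is $\mathrm{Open}(I,\xi,v,\tau,w)$. Otherwise $s\in\mathbb F_q$ is drawn, and the next state is $\mathrm{Ask}(I,\xi,v,s)$.
5. At $\mathrm{Ask}(I,\xi,v,s)$, the controller selects $\tilde w\in V$. With probability $1/2$ the next state is $\mathrm{Open}(I,\xi,v,s,\tilde w)$. Otherwise the exit is $\tilde w+D$, for a fresh sample of $D$.

The system is acyclic, because the block shrinks between successive visits to Open states. The number of states and the lengths of the lists are $q^{O(m)}$, so there are still $q^{O(m)}$ states after the lists are replaced by binary trees.

Suppose that $a$ satisfies the formula, and let $a_I$ be obtained from $a$ by setting the coordinates outside $I$ to zero. Let the controller answer truthfully:

- in rule 1, it selects $a(\xi)$ and $h_C(a)$;
- in rule 2, it selects the fingerprints and test values of $a_{I'}$ and $a_{I''}$;
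- in rule 5, it selects $h_s(a_I)$.

Every claim that is reached is then explained by the corresponding $a_I$, and the selections at other states are irrelevant. The exit is $0$ or has the form $h_s(a_I)+D$. There are at most $1+(2n-1)q^3\le q^4$ such vectors, which proves (a).

For (b), fix a policy and a set $Y$. Let $\operatorname{val}(z)$ be the probability of exiting in $Y$ from state $z$. Define

$$H=\{w:\mathbf P(w+D\in Y)<1/6\},$$

$$\mathcal A=\{a: h_s(a)\in H\text{ for at least }q/2\text{ elements }s\in\mathbb F_q\}.$$

Lemmas 2 and 3 give $|\mathcal A|<q^m$. Let $\mathcal B$ consist of all sums of two members of $\mathcal A$, together with the assignments that have at most one nonzero coordinate. Then $|\mathcal B|\le2q^{2m}$.

Call $\xi\in K$ *good* if $a\mapsto a(\xi)$ is injective on $\mathcal B$. Two distinct assignments agree at fewer than $n$ points. Hence at most $2nq^{4m}\le|K|/2$ points fail to be good.

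Fix a good $\xi$ and let $\theta_\ell=16^{-\ell}/6$. We prove the following two statements for all claims with this $\xi$ and with $|I|=2^\ell$.

- $(\mathrm O_\ell)$ If the Open state of the claim has value less than $\theta_\ell$, then a member of $\mathcal B$ explains the claim.
- $(\mathrm A_\ell)$ If the Audit state of the claim has value less than $\theta_\ell/8$, then a member of $\mathcal A$ explains the claim.

Statement $(\mathrm O_0)$ holds because an unexplained claim leads, by rule 3, to a uniform exit, which lies in $Y$ with probability at least $1/3$.

Assume $(\mathrm O_\ell)$, and suppose that $\operatorname{val}(\mathrm{Audit}(I,\xi,v,\tau,w))<\theta_\ell/8$. By rule 4, the corresponding Open state has value less than $\theta_\ell/4$, so some $a\in\mathcal B$ explains the claim. The average over $s$ of $\operatorname{val}(\mathrm{Ask}(I,\xi,v,s))$ is also less than $\theta_\ell/4$. Therefore this value is less than $\theta_\ell/2$ for at least $q/2$ elements $s$. For each such $s$, the vector $\tilde w$ selected in rule 5 satisfies

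$$\operatorname{val}(\mathrm{Open}(I,\xi,v,s,\tilde w))+\mathbf P(\tilde w+D\in Y)<\theta_\ell\le1/6.$$

It follows that $\tilde w\in H$, and that some $\tilde a\in\mathcal B$ explains $(I,\xi,v,s,\tilde w)$. Since $\tilde a(\xi)=v=a(\xi)$ and $\xi$ is good, we have $\tilde a=a$. Thus $h_s(a)=\tilde w\in H$ for all these $s$. So $a\in\mathcal A$, and $(\mathrm A_\ell)$ holds.

Assume $(\mathrm A_\ell)$, and consider an Open state with $|I|=2^{\ell+1}$ and value less than $\theta_{\ell+1}=\theta_\ell/16$. Both Audit states produced by rule 2 have value less than $\theta_\ell/8$. Their claims are therefore explained by some $a',a''\in\mathcal A$. By additivity, $a'+a''\in\mathcal B$ explains the original claim. This proves $(\mathrm O_{\ell+1})$ and completes the induction.

Finally, let $v$ be the fingerprint that the policy selects for $\xi$ in rule 1. Suppose that, for every clause, the resulting Open state has value less than $\theta_{\log_2n}=1/(6n^4)$. Then every clause is satisfied by a member of $\mathcal B$ with fingerprint $v$. There is at most one such member, so the formula is satisfiable, a contradiction.

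Hence, for each good $\xi$, some clause leads to a state of value at least $1/(6n^4)$. The entry thus has value at least $\frac12\cdot\frac1n\cdot\frac1{6n^4}=\delta$. □

### 2.3. Proof of Theorem 1

We call the module of Lemma 4 the *testing module*. The *steering module* is a binary tree of choice states through which the controller selects any exit in $V$.

The MDP holds a register $r=(r_1,\dots,r_m)\in V^m$ and cycles through $2m$ stages. For $k=1,\dots,m$:

- stage $k$ runs the testing module and adds its exit to $r_k$;
- stage $m+k$ runs the steering module and adds its exit to $r_k$.

Formally, a state is a triple consisting of a stage, a register, and a nonterminal state of that stage's module. A transition into an exit is redirected to the entry of the next stage, with the updated register. Stage 1 follows stage $2m$. At a choice state, the two actions select the successors. At a chance state, both actions have the same effect. All transition probabilities lie in $\{0,1/2,1\}$.

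The entries of stage 1, one for each register, are called *hubs*. A passage from a hub to the next hub is a *round*. We delete all states that are not accessible from a hub. Every trajectory reaches a hub, and the steering stages make every hub accessible from every other one. Hence the MDP is communicating.

There is an absolute constant $\kappa$ such that

$$q^{m^2}\le N\le q^{m^2+\kappa m},$$

and such that a hub is reached from any state, and any round is completed, within $q^{\kappa m}$ steps. We choose $m$ so that $\varepsilon m\ge\kappa+8$. For fixed $\varepsilon$, the construction takes polynomial time.

Suppose that the formula is satisfiable, and let $W$ be as in Lemma 4(a). Choose a maximal set $\Gamma\subset V$ for which the translates $g+W$, $g\in\Gamma$, are pairwise disjoint. Each member of $\Gamma$ excludes at most $|W|^2$ candidates, so $|\Gamma|\ge q^{m-8}$.

Consider the following policy. In the testing stages, it uses the policy of Lemma 4(a). In stage $m+k$, if $r_k\in g+W$ for some $g\in\Gamma$, it selects the exit that resets $r_k$ to $g$. This $g$ is unique, so the policy is well defined. Its remaining selections are arbitrary.

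A round that starts at a hub with register in $\Gamma^m$ now ends at the same hub with probability one. These hubs are therefore recurrent, and they lie in different ergodic classes. The number of classes is at least

$$q^{m^2-8m}\ge q^{(1-\varepsilon)(m^2+\kappa m)}\ge N^{1-\varepsilon}.$$

Suppose now that the formula is unsatisfiable, and fix any policy $\mu$. For each $k\le m$ and each register at the entry of stage $k$, the policy $\mu$ induces a policy of the testing module. Let $\nu$ be the distribution of $r_k$ at the end of that stage. It is a translate of an exit distribution, so $\nu(Y)\ge\delta$ whenever $|Y|\ge|V|/3$.

Consequently, fewer than $|V|/3$ points have $\nu$-mass below $\delta/|V|$. Any two such distributions $\nu,\nu'$ therefore satisfy

$$\sum_{w\in V}\min\{\nu(w),\nu'(w)\}\ge\delta/3.\tag{1}$$

We couple two copies of the chain, started at arbitrary states $i$ and $j$. Run each copy until it reaches a hub. Then generate their paths one stage at a time; a stage may take different numbers of steps in the two copies. By (1), the two paths through a testing stage $k$ can be coupled so that the new values of $r_k$ agree with conditional probability at least $\delta/3$. The steering stages are run independently.

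In each round, whatever the past, the two copies enter stage $m+1$ with the same register with probability at least $(\delta/3)^m$. Let $T_1$ and $T_2$ be the times, in the two copies, at which this first happens. From then on, let the copies follow the same path. Each copy has the correct law, since each segment is drawn from its correct conditional distribution.

The expected number of rounds needed is at most $(3/\delta)^m=(36n^5)^m\le q^5$. Therefore

$$\mathbf E\max\{T_1,T_2\}\le q^{\kappa m}(1+q^5)\le q^{\varepsilon m^2}\le N^\varepsilon.$$

For any horizon $T$, the two total costs share the first $\max\{T-\max\{T_1,T_2\},0\}$ terms of the common path. Each total has at most $\max\{T_1,T_2\}$ other terms, all in $[0,1]$. It follows that $|J_T^\mu(i)-J_T^\mu(j)|\le N^\varepsilon$. Thus $\Delta(\mu)\le N^\varepsilon$, and in particular $\mu$ has a single ergodic class. □

## 3. NP-Hardness with two-step mixing

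With a constant number of classes in case (a), and with more actions, the promise in case (b) can be made much stronger.

**Theorem 5.** *Fix an integer $k\ge2$ and $\varepsilon\in(0,1/2)$. There is a constant $M$ such that, for communicating MDPs with $M$ actions, it is NP-hard to distinguish the following cases:*

*(a) some policy has at least $k$ ergodic classes;*

*(b) for every initial state and every policy, even a randomized and history-dependent one, the law of $X_2$ is within total variation distance $\varepsilon$ of the uniform distribution on the states.*

In case (b) the MDP is unichain, because two distributions with disjoint supports cannot both be within $\varepsilon<1/2$ of a third.

We use the hardness of Label Cover, which follows from [2,13]; see [5] for regularity. Write $[R]=\{1,\dots,R\}$. For every $\eta>0$ there are an integer $R$ and a polynomial-time algorithm that maps a 3SAT formula to a biregular bipartite graph $(A,B,E)$ and maps $\pi_e:[R]\to[R]$, $e\in E$, with the following property. Say that a labeling $L:A\cup B\to[R]$ satisfies the edge $e=(x,y)$ if $\pi_e(L(x))=L(y)$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, no labeling satisfies more than a fraction $\eta$ of them.

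The encoding of labels below is the long code [3]. A related way of turning Label Cover into a norm maximization problem appears in [4].

**Proof.** Take $\eta=\varepsilon^2/k$. The states are the triples $(x,y,z)$ with $x\in A$, $y\in B$ and $z:[R]\to[k]$. The actions are the pairs $(\ell,\sigma)\in[R]\times[k]$. Under action $(\ell,\sigma)$ at state $(x,y,z)$, the next state $(x',y',z')$ is generated as follows:

1. $x'$ is uniform on $A$, independently of everything else;
2. $e=(x,y')$ is a uniformly chosen edge at $x$;
3. $z'$ is uniform subject to $z'(\pi_e(\ell))=\sigma$.

The construction is polynomial and $M=Rk$. Every state is accessible from every other one in two steps.

Suppose that $L$ satisfies all edges. Consider the policy that takes action $(L(x),z(L(y)))$ at state $(x,y,z)$. Then $z'(L(y'))=z(L(y))$ at every transition. The $k$ values of this invariant define $k$ disjoint nonempty sets that the chain cannot leave. Each of them contains an ergodic class.

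Suppose instead that no labeling satisfies more than a fraction $\eta$ of the edges. Fix an initial state and a general policy, and write $X_1=(x,y,z)$. Condition on the policy's internal randomization, on the first action, and on $(y,z)$. Then $x$ is still uniform on $A$, and the second action is a function $(\ell(x),\sigma(x))$ of $x$. By convexity of the total variation distance, it suffices to bound the distance from uniform of the conditional law of $X_2=(x',y',z')$.

The component $x'$ is uniform and independent of $(y',z')$. By biregularity, the edge $e$ is uniform on $E$, and $y'$ is uniform on $B$. Put $j_e=\pi_e(\ell(x))$ for $e=(x,y')$. Given $y'$, the density of $z'$ with respect to the uniform distribution is

$$f_{y'}(z')=\mathbf E_e\big[k\,\mathbf 1\{z'(j_e)=\sigma(x)\}\big],$$

where $e=(x,y')$ is a uniform edge at $y'$.

For uniform $z'$, each term in this average has mean 1 and variance $k-1$. The terms of two edges $e,\tilde e$ are independent if $j_e\ne j_{\tilde e}$. Hence

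$$\mathbf E_{z'}(f_{y'}(z')-1)^2\le k\,\mathbf P(j_e=j_{\tilde e})\le k\max_j\mathbf P(j_e=j),$$

where $e,\tilde e$ are independent uniform edges at $y'$.

Label each $x$ by $\ell(x)$, and each $y'$ by a maximizing $j$. The average over $y'$ of the last maximum is the fraction of edges that this labeling satisfies, so it is at most $\eta$. By the Cauchy–Schwarz inequality, the total variation distance is

$$\tfrac12\,\mathbf E_{y',z'}|f_{y'}(z')-1|\le\tfrac12\sqrt{k\eta}\le\varepsilon.\qquad\square$$

## 4. Discussion

Two steps cannot be reduced to one in Theorem 5 unless P = NP. Indeed, the one-step version of (b) can be checked by inspecting the $NM$ transition distributions. The number of classes in Theorem 1 is also close to the limit, as the next observation shows.

**Proposition 6.** *Given an MDP and an integer $k\ge2$, one can distinguish the unichain case from the case in which some policy has at least $k$ ergodic classes, in time $M^{N/k}$ times a polynomial in the input size.*

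**Proof.** Call a nonempty set of states *closed* if each of its states has an action whose possible successors all lie in the set. Two disjoint closed sets yield a policy with at least two ergodic classes. We can test in polynomial time whether a given set contains a closed set, by repeatedly deleting states that have no action keeping the process within the remaining states.

From each starting state, perform the following search. Take the first discovered state that has not been assigned an action, branch over its $M$ actions, and mark the possible successors as discovered. Abandon a branch once more than $N/k$ states have been discovered. There are at most $M^{N/k}$ branches. A branch that assigns actions to all its discovered states yields a closed set, and we accept if the complement of that set contains a closed set.

A unichain MDP is never accepted. If a policy has at least $k$ ergodic classes, its smallest class has at most $N/k$ states. That class is found by the search, and any other class is a closed set in its complement. □

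With two actions and $k\ge N/\log_2N$, this algorithm is polynomial. So $N^{1-\varepsilon}$ cannot be replaced by $N/\log_2N$ in Theorem 1, unless P = NP.

The two theorems limit what efficient tests can certify. Assume P ≠ NP. By Theorem 1, any polynomial-time upper bound on the number of ergodic classes of all policies is at least $N^{1-\varepsilon}$ on some unichain MDPs. By Theorem 5, any polynomial-time sufficient condition for the unichain property misses some MDPs that mix in two steps.

For example, take $\varepsilon=1/6$ in Theorem 5(b). Under any policy $\mu$, the laws of $X_t$ from two initial states are within distance $3^{-\lfloor t/2\rfloor}$, so $\Delta(\mu)\le3$. It is therefore NP-hard to distinguish $\max_\mu\Delta(\mu)=\infty$ from $\max_\mu\Delta(\mu)\le3$.

All of our instances are communicating. They thus satisfy the weak accessibility condition advocated in [14], and their optimal average cost is independent of the initial state. The difficulty lies in certifying a property of all policies at once. We have not shown that hardness persists when $N^{1-\varepsilon}$ classes are set against mixing in a constant number of steps, and we leave this question open.
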